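\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\mP}{{\mathbb P}}
\newcommand{\mE}{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Three Voters Suffice to Admit All Candidates as Knockout Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A commission decides by majority the matches of a knockout tournament among $2^n$ candidates. For $n\geq 3$, De Baets and De Santis constructed a profile of $4n-3$ voters under which every candidate wins for some bracket. We reduce the number of voters to three, which is optimal. Under the same three-voter profile, any $2^k$ candidates with $k\leq n-2$ can be made the last survivors, and every candidate can win under every assignment of at most $2^{n-2}$ seeds. No majority graph allows either range to be extended. We also show that, for every fixed odd number $v\geq 3$ of voters, the fraction of profiles under which some candidate cannot win tends to zero as $n\to\infty$, and we determine it asymptotically. For three voters it is $(2\pi/3+o(1))\,n^{3/2}\,2^{-n/2}$.
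\end{abstract}

\section{Introduction}

We study knockout tournaments among $2^n$ \emph{candidates} whose matches are decided by a commission. Every voter holds a strict ranking of the candidates, and a match goes to the candidate ranked higher by a majority. The rankings form the \emph{voting profile}, and the outcomes of all possible matches form the \emph{majority graph}. Once the profile is fixed, the winner depends only on the initial order of the candidates, called the \emph{bracket}.

The power of an organizer who chooses the bracket has been studied extensively, see, e.g.,~\cite{KSV,MSseeds,W,VAS}. Vassilevska Williams~\cite{W} gave structural conditions under which a given candidate can win, and showed that in suitable random graphs all candidates can win with high probability. The latter result was strengthened by Kim, Suksompong and Vassilevska Williams~\cite{KSV} and by Manurangsi and Suksompong~\cite{MSkings,MSseeds}. In these results the matches are drawn independently. They therefore say little about small commissions, whose majority graphs are very special~\cite{Bach}.

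The size of the commission was first addressed, to our knowledge, by De Baets and De Santis~\cite{DD}. For every $n\geq3$, they constructed a profile of $4n-3$ voters that admits all candidates as winners. We know of no smaller bound in the literature. Their construction also respects one fixed assignment of up to $2^{n-3}$ seeds, and they asked whether any two candidates could be made the finalists. This leads to three questions.
\begin{itemize}
\item[\bf Q1] What is the least number of voters in a profile that admits all candidates as winners?
\item[\bf Q2] With so few voters, can the organizer prescribe the finalists, or a larger set of survivors? Can the winner be prescribed when someone else chooses the seeds?
\item[\bf Q3] Are such profiles rare or typical?
\end{itemize}

The answer to {\bf Q1} is three, for every $n\geq3$ (Theorem~\ref{three}). More precisely, a profile without tied matches that admits all candidates as winners exists if and only if the number of voters is $3$ or at least $5$ (Corollary~\ref{sizes}).

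The same three-voter profile answers {\bf Q2}. For $0\leq k\leq n-2$, any $2^k$ candidates can be made the survivors of the first $n-k$ rounds. The case $k=1$ settles the question in~\cite{DD}. Moreover, every candidate can win under every assignment of at most $2^{n-2}$ seeds (Theorem~\ref{control}). Both ranges are optimal, whatever the number of voters (Theorem~\ref{sharp}). The construction has two steps. We find a suitable majority graph on eight candidates, and then replace each candidate by $2^{n-3}$ copies, which requires no further voters.

For {\bf Q3}, we fix an odd number $v\geq3$ of voters and let $n\to\infty$. We prove that the fraction of profiles under which some candidate cannot win is
\[
(\kappa_v+o(1))\,n^{1+\theta}\,2^{-\theta n},\qquad \theta=\frac{v-1}{v+1},
\]
where $\kappa_v$ is an explicit volume and $\kappa_3=2\pi/3$ (Theorem~\ref{typical}). Asymptotically, the only obstruction is a candidate who beats fewer than $n$ others. In this regime of few voters and many candidates, the probability of a Condorcet winner was determined by May~\cite{May} for three voters and by Sauermann~\cite{Sau} in general. We use Sauermann's geometric description of the model. The Smith set, which contains all possible knockout winners, is studied in the same regime in~\cite{BL}.

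Section~\ref{notation} fixes the terminology. Section~\ref{graphs} constructs the majority graphs, and Section~\ref{profile} realizes them with three voters. Section~\ref{poisson} gives a consequence for a Poisson number of voters. Section~\ref{ic} treats random preference lists, and Section~\ref{conc} lists some open problems.

\section{Notations and definitions}\label{notation}

Let $[q]=\{1,\ldots,q\}$, and let $V$ be a set of $m=2^n$ candidates. A \emph{preference list} is an ordering of $V$, best candidate first. A \emph{voting profile} of \emph{size} $v$ is a matrix whose $v$ rows are preference lists.

\begin{definition}[Majority graph]
The majority graph generated by a profile has vertex set $V$, and an arrow $x\to y$ whenever more than half of the rows place $x$ before $y$. We then say that $x$ \emph{beats} $y$. The graph is \emph{strict} if any two candidates are joined by an arrow.
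\end{definition}

As in~\cite{DD}, knockout tournaments are played on strict majority graphs. Strictness is automatic when $v$ is odd. We write $N^+(x)$ for the set of candidates beaten by $x$, and $N^-(x)$ for the set of those who beat $x$. The \emph{score} of $x$ is $|N^+(x)|$. A \emph{Condorcet winner} beats all other candidates. A candidate $x$ is a \emph{king} if every member of $N^-(x)$ is beaten by a member of $N^+(x)$. The graph induced by $G$ on a set $U$ is denoted by $G[U]$.

A \emph{bracket} is an ordering of $V$, and it is the initial \emph{board}. In each round, the candidates in positions $2i-1$ and $2i$ of the board meet, and the winner takes position $i$ on the next board. A candidate \emph{can win} if it is the one left after $n$ rounds for some bracket. Cutting a bracket into consecutive segments of length $2^j$ gives its \emph{blocks} of length $2^j$. Exactly one candidate of each such block survives the first $j$ rounds.

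Seeds are defined as in~\cite{DD,MSseeds}.

\begin{definition}[Seeds]
For $1\leq k<n$, a \emph{$k$-seeded system} consists of disjoint sets $S_1,\ldots,S_k\subseteq V$ with $|S_1|=2$ and $|S_u|=2^{u-1}$ for $u\geq2$. Their $2^k$ members are the \emph{seeds}. A bracket is \emph{valid} if, for each $u\in[k]$, the members of $S_1\cup\cdots\cup S_u$ lie in distinct blocks of length $2^{n-u}$.
\end{definition}

\section{Construction of majority graphs}\label{graphs}

Let $H_3$ be the strict majority graph on $V_3=\{a_0,a_1,a_2,b_0,b_1,b_2,c,d\}$ given by
\begin{equation}\label{H3}
\begin{aligned}
N^+(a_i)&=\{a_{i+1},b_i,d\}, &\qquad N^+(c)&=\{a_0,a_1,a_2,d\},\\
N^+(b_i)&=\{a_{i+1},a_{i+2},b_{i+1},c\}, & N^+(d)&=\{b_0,b_1,b_2\},
\end{aligned}
\end{equation}
with indices modulo $3$. The shift $i\mapsto i+1$, which fixes $c$ and $d$, is an automorphism of $H_3$.

\begin{lemma}\label{eight}
Let $s$ and $s'$ be distinct candidates of $H_3$.
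\begin{itemize}
\item[(a)] There is a bracket whose finalists are $s$ and $s'$.
\item[(b)] For every $x\in V_3$, there is a bracket won by $x$ in which $s$ and $s'$ lie in different halves.
\end{itemize}
\end{lemma}

\begin{proof}
In every bracket below, each half $(p_1,p_2,p_3,p_4)$ satisfies $p_1\to p_2$, $p_3\to p_4$ and $p_1\to p_3$, as one reads from~\eqref{H3}. Hence the finalists are the first and the fifth entries.

(a) The $28$ pairs of candidates form ten orbits under the shift. The following brackets realize one pair from each orbit:
\[
\begin{array}{ll}
(a_0,d,b_0,c\mid a_1,b_1,a_2,b_2), \qquad & (a_0,b_0,a_1,a_2\mid d,b_2,b_1,c),\\
(a_0,d,a_1,b_1\mid b_0,c,a_2,b_2), & (b_0,a_1,c,d\mid b_1,a_0,a_2,b_2),\\
(a_0,d,b_0,a_1\mid b_1,c,a_2,b_2), & (b_0,a_2,a_1,b_1\mid c,a_0,d,b_2),\\
(a_0,d,b_0,a_2\mid b_2,c,a_1,b_1), & (b_0,a_1,c,a_0\mid d,b_2,b_1,a_2),\\
(a_0,b_0,d,b_1\mid c,a_1,a_2,b_2), & (c,a_0,a_1,a_2\mid d,b_0,b_1,b_2).
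\end{array}
\]

(b) By symmetry, we may assume that $x\in\{a_0,b_0,c,d\}$. The three brackets on the left below are won by $a_0$, and those on the right by $b_0$:
\[
\begin{array}{ll}
(a_0,b_0,a_1,a_2\mid d,b_2,b_1,c), \qquad & (b_0,a_1,a_2,b_2\mid c,a_0,d,b_1),\\
(a_0,d,b_0,c\mid a_1,b_1,a_2,b_2), & (b_0,a_2,c,a_0\mid a_1,b_1,d,b_2),\\
(a_0,d,a_1,b_1\mid b_0,c,a_2,b_2), & (b_0,c,a_1,b_1\mid a_2,a_0,d,b_2).
\end{array}
\]
For $i=0,1,2$, the brackets
\[
(c,a_{i+2},a_{i+1},b_{i+1}\mid a_i,b_i,d,b_{i+2}),\qquad
(d,b_{i+2},b_{i+1},a_i\mid b_i,c,a_{i+1},a_{i+2})
\]
are won by $c$ and by $d$, respectively. Given $x$, record for each candidate the half in which it lies in each of the three brackets won by $x$. In all four cases, the eight candidates receive eight different records. So one of the three brackets separates $s$ from $s'$.
\end{proof}

For $n\geq3$, put $q=2^{n-3}$ and $V_n=V_3\times[q]$, with the obvious identification when $n=3$. The sets $C_z=\{z\}\times[q]$, for $z\in V_3$, are called \emph{classes}. We define $H_n$ on $V_n$ by
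\[
(z,i)\to(z',i')\quad\iff\quad z\to z'\text{ in }H_3,\ \text{ or }\ z=z'\text{ and }i<i'.
\]
A \emph{transversal} is a set containing exactly one candidate of each class. Every transversal induces a copy of $H_3$.

\begin{lemma}\label{transversal}
Let $P_1,P_2\subseteq V_n$ be disjoint sets of size $q$. Then $V_n$ can be partitioned into $q$ transversals, each containing exactly one member of $P_1$ and one member of $P_2$.
\end{lemma}

\begin{proof}
Split the remaining candidates into sets $P_3,\ldots,P_8$ of size $q$. Form a bipartite multigraph with the classes on one side and the sets $P_i$ on the other. Each candidate gives one edge, joining its class to the set $P_i$ that contains it. This multigraph is $q$-regular. By K\H{o}nig's theorem~\cite{Konig}, the edges of a $q$-regular bipartite multigraph split into $q$ perfect matchings. These matchings are the required transversals.
\end{proof}

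\begin{theorem}\label{control}
For every $n\geq3$, the majority graph $H_n$ has the following properties.
\begin{itemize}
\item[(a)] For $0\leq k\leq n-2$, every sequence of $2^k$ distinct candidates is the board after $n-k$ rounds for some bracket. In particular, every candidate can win, and any two candidates can be the finalists.
\item[(b)] For $1\leq k\leq n-2$, every $k$-seeded system and every candidate $x$, there is a valid bracket won by $x$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) First let $k=n-2$. Split the $2q$ prescribed candidates into two sets of size $q$ and apply Lemma~\ref{transversal}. By Lemma~\ref{eight}(a), each transversal can be arranged in two blocks of length four, won by its two prescribed candidates. List all these blocks in the prescribed order of their winners.

For $k<n-2$ we use downward induction. Let $(x_1,\ldots,x_{2^k})$ be the prescribed sequence. Every candidate has score at least $3q$, and $2^{k+1}\leq 2q$. We can therefore choose greedily distinct candidates $y_i\in N^+(x_i)$ outside the sequence. By induction, $(x_1,y_1,\ldots,x_{2^k},y_{2^k})$ is the board after $n-k-1$ rounds for some bracket. One more round gives the prescribed sequence.

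(b) Adding seeds only adds constraints, so we may assume that $k=n-2$. The case $n=3$ is Lemma~\ref{eight}(b). For $n\geq4$, apply Lemma~\ref{transversal} with $P_1=S_1\cup\cdots\cup S_{n-3}$ and $P_2=S_{n-2}$. Each transversal contains two seeds, and it will occupy a block of length eight.

To order the transversals, list $S_1$, and then, for $u=2,\ldots,n-3$ in turn, insert a different member of $S_u$ after each entry of the current list. This orders $P_1$, and hence the transversals, so that the seed constraints hold for all $u\leq n-3$.

Let $x\in C_z$, and choose $z'\in V_3$ with $z\to z'$. Using Lemma~\ref{eight}(b), arrange each transversal with its two seeds in different halves. We choose its winner to be $x$ if it contains $x$, and its member of $C_{z'}$ otherwise. The constraint for $u=n-2$ now holds as well. After three rounds, only $x$ and members of $C_{z'}$ remain, so $x$ wins.
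\end{proof}

\begin{example}{\rm
Let $n=4$, and write $z$ and $z'$ for the two members of $C_z$. To obtain the semifinalists $a_0,a_0',a_1,d$, we put $a_0,a_1$ in one transversal and $a_0',d$ in the other. The first row of the table for Lemma~\ref{eight}(a) then gives the bracket
\[
(a_0,d',b_0,c\mid a_0',b_0',a_1',a_2'\mid a_1,b_1,a_2,b_2\mid d,b_2',b_1',c').
\]
}
\end{example}

\begin{theorem}\label{sharp}
For $n\geq3$, no strict majority graph on $2^n$ candidates has property (a) or property (b) of Theorem~\ref{control} for $k=n-1$.
\end{theorem}

\begin{proof}
The average score is $2^{n-1}-\frac12$. So some candidate $x$ beats all members of a set $S$ of size $2^{n-1}$. If $S$ were the set of survivors of the first round, then $x$ would have lost to a member of $S$, which is impossible.

Likewise, some candidate $y$ has score at most $2^{n-1}-1$. Choose $2^{n-1}$ seeds that include $y$ and all of $N^+(y)$. In a valid bracket, the first opponent of $y$ is unseeded and therefore beats $y$.
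\end{proof}

The second obstruction is also noted in~\cite[Section~3]{MSseeds}. It relies on choosing the seeds after the graph. For a seeded system fixed in advance, there are graphs in which all candidates can win even with $k=n-1$, when $n$ is large~\cite[Theorem~4.1]{MSseeds}.

\section{Construction of the voting profile}\label{profile}

Consider the profile
\begin{equation}\label{R3}
R_3=\begin{bmatrix}
a_0&d&b_2&b_0&a_1&b_1&c&a_2\\
c&a_1&a_2&d&b_1&b_2&a_0&b_0\\
b_0&b_1&a_2&b_2&c&a_0&a_1&d
\end{bmatrix}.
\end{equation}
For $n\geq4$, let $R_n$ be obtained by replacing every entry $z$ of $R_3$ by the sequence $(z,1),\ldots,(z,q)$. Substitution of this kind is a standard way to enlarge a majority graph without adding voters, see~\cite[Section~5]{Bach}.

\begin{theorem}\label{three}
For every $n\geq3$, the three-voter profile $R_n$ generates $H_n$. Hence it admits all $2^n$ candidates as winners, and it has both properties of Theorem~\ref{control}.
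\end{theorem}

\begin{proof}
The positions of the candidates in the rows of $R_3$ are
\[
\begin{array}{c|cccccccc}
 &a_0&a_1&a_2&b_0&b_1&b_2&c&d\\ \hline
\text{voter }1&1&5&8&4&6&3&7&2\\
\text{voter }2&7&2&3&8&5&6&1&4\\
\text{voter }3&6&7&3&1&2&4&5&8
\end{array}
\]
For each of the $28$ arrows $z\to z'$ in~\eqref{H3}, the entry of $z$ is smaller than that of $z'$ in two rows. Thus $R_3$ generates $H_3$. In $R_n$, each voter compares members of different classes as in $R_3$, and all voters place $(z,i)$ before $(z,i')$ when $i<i'$. Thus $R_n$ generates $H_n$.
\end{proof}

\begin{corollary}\label{sizes}
Let $n\geq3$ and $v\geq1$. There is a profile of size $v$ whose majority graph is strict and admits all $2^n$ candidates as winners if and only if $v=3$ or $v\geq5$.
\end{corollary}

\begin{proof}
The graph $H_n$ is generated by $R_n$, and also by the six rows of two copies of $R_n$. Adding a list together with its reverse does not change the majority graph~\cite{McG}. This gives all odd $v\geq3$ and all even $v\geq6$.

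If $v\in\{1,2,4\}$, every arrow is supported by more than $2v/3$ voters. A voter supports at most two arrows of a directed triangle, so there is no directed triangle. A strict majority graph is then transitive, and its Condorcet winner wins every bracket.
\end{proof}

\section{Random number of voters}\label{poisson}

In~\cite{DD}, a Poisson number of voters with mean $\lambda_n$ draw their lists from a fixed profile. The intended majority graph is shown to arise with probability tending to one if $\liminf \lambda_n/n^3>16\ln2$. With the profile $R_n$, the required mean does not depend on the number of candidates.

\begin{theorem}\label{poi}
Let $n\geq3$. Suppose that the number of voters is Poisson with mean $\lambda$, and that each voter independently chooses a uniformly random row of $R_n$. The probability that the resulting profile does not generate $H_n$ is at most $3e^{-(1-2\sqrt2/3)\lambda}$.
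\end{theorem}

\begin{proof}
As in~\cite{DD}, we use thinning and a Chernoff bound. The multiplicities $W_1,W_2,W_3$ of the rows are independent Poisson variables with mean $\lambda/3$. Every arrow of $H_n$ is supported by at least two rows. So $H_n$ is generated whenever each $W_i$ is smaller than the sum of the other two. By Markov's inequality,
\[
\mP(W_3\geq W_1+W_2)\leq \mE\,2^{(W_3-W_1-W_2)/2}=e^{-(1-2\sqrt2/3)\lambda}.
\]
A union bound over the three rows completes the proof.
\end{proof}

Thus $\lambda_n\to\infty$ suffices for the failure probability to tend to zero. It is also necessary, since there are no voters with probability $e^{-\lambda_n}$. The value $\lambda=100$ gives a failure probability below $1/100$ for every $n\geq3$.

\section{Random preference lists}\label{ic}

We now fix an odd number $v=2h-1\geq3$ of voters, whose lists are independent and uniform among all orderings of the $m=2^n$ candidates. This model is known as \emph{impartial culture}. Implicit constants may depend on $v$. Put
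\[
\theta=\frac{v-1}{v+1},\qquad
\sigma(y)=\sum_{I\subseteq[v],\,|I|=h}\ \prod_{i\in I}y_i,\qquad
\kappa_v=\operatorname{vol}\{y\in[0,\infty)^v:\sigma(y)\leq1\}.
\]
Note that $\frac12\leq\theta<1$ and $1+\theta=v/h$. Sauermann~\cite[Lemma~3]{Sau} proved that $e^{-\sigma}$ is integrable on $[0,\infty)^v$, so $0<\kappa_v<\infty$. For $v=3$, integrating out $y_3$ and substituting $(y_1,y_2)=(us,u(1-s))$ gives
\[
\kappa_3=\iint_{y_1,y_2>0,\ y_1y_2\leq1}\frac{1-y_1y_2}{y_1+y_2}\,dy_1\,dy_2
=\frac23\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\frac{2\pi}{3}.
\]

We first give a deterministic criterion that identifies the possible winners. We then verify it for random profiles.

\subsection{A deterministic criterion}

\begin{lemma}[Vassilevska Williams~\cite{W}]\label{king}
In a strict majority graph on $2^j$ candidates, a king with score at least $2^{j-1}$ can win.
\end{lemma}

A candidate of maximum score is a king, as observed by Landau~\cite{Landau}. We need a version of this fact that survives the deletion of a few candidates.

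\begin{lemma}\label{robust}
Let $r$ have maximum score in a strict majority graph, and let $t\geq1$ be an integer. There is a set $D\subseteq N^+(r)$ with $|D|\leq2t$ and the following property. If $|F|\leq t$ and $F\cap D=\emptyset$, then every member of $N^-(r)$ is beaten by a member of $N^+(r)\setminus F$.
\end{lemma}

\begin{proof}
For $y\in N^-(r)$, let $M(y)=N^+(r)\cap N^-(y)$. We have
\[
|N^+(r)|\geq|N^+(y)|=1+|N^+(y)\cap N^-(r)|+|N^+(r)|-|M(y)|,
\]
so $|M(y)|\geq1+|N^+(y)\cap N^-(r)|$. Let $E=\{y\in N^-(r):|M(y)|\leq t\}$. Each member of $E$ beats at most $t-1$ members of $E$. Hence $\binom{|E|}{2}\leq(t-1)|E|$, and $|E|\leq2t-1$. Form $D$ by taking one element of $M(y)$ for each $y\in E$. Then $F$ cannot contain $M(y)$, whether $y\in E$ or not.
\end{proof}

The next proof chooses the late matches first and then gives each of their participants a set of candidates to eliminate. For the opponents of the intended winner, this strategy is used in~\cite{MSkings}. Here those opponents may themselves be very weak. We therefore go several levels deeper, and we collect the remaining strong candidates in a single block.

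\begin{lemma}\label{criterion}
Let $G$ be a strict majority graph on a set $V$ of $2^n$ candidates, $n\geq10$, without a Condorcet winner. Put $K=7n^3$. Suppose that there are sets $A\subseteq B\subseteq V$ and $Z\subseteq V$, with $|Z|\leq1$, such that:
\begin{itemize}
\item[(i)] $|B|\leq2^{n-9}$, and every member of $A$ beats every candidate outside $B$;
\item[(ii)] every $y\notin Z$ beats at least $K$ candidates, each of which beats at least $K$ members of $A$;
\item[(iii)] for all distinct $y,y'\notin Z$ and every set $F$ with $|F|\leq K$, there is a directed path from $y$ to $y'$ with at most six arrows and no inner vertex in $F$.
\end{itemize}
Then a candidate can win if and only if its score is at least $n$.
\end{lemma}

\begin{proof}
A winner beats $n$ different opponents. Conversely, let $x$ have score at least $n$.

\smallskip
\emph{Step 1: a path to a king.}
If $x\in Z$, let $Y$ consist of $n$ members of $N^+(x)$. Otherwise, let $Y=\emptyset$. Let $G'=G[V\setminus(Y\cup\{x\})]$, and let $r$ have maximum score in $G'$. Apply Lemma~\ref{robust} to $G'$ and $r$, with $t=2n^3$, to obtain a set $D$.

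We claim that there is a path
\[
x=p_0\to p_1\to\cdots\to p_\ell=r,\qquad 1\leq\ell\leq7,
\]
whose inner vertices avoid $D\cup Z$, and which meets $Y$ exactly in $p_1$ if $x\in Z$. We use (iii) with $F=D\cup Y\cup Z$, whose size is at most $4n^3+n+1\leq K$. There are three cases.
\begin{itemize}
\item If $x,r\notin Z$, apply (iii) to $x$ and $r$.
\item If $Z=\{x\}$, choose $p_1\in Y$ and apply (iii) to $p_1$ and $r$.
\item If $Z=\{r\}$, choose $p\in V$ with $p\to r$, which is possible because $r$ is not a Condorcet winner. Then $p\notin D\cup Z$. If $p=x$, take this single arrow. Otherwise, apply (iii) to $x$ and $p$ and append $r$.
\end{itemize}

\smallskip
\emph{Step 2: the late matches.}
We build a set $P\subseteq V$, and give each $p\in P$ an integer \emph{level} $j(p)\geq0$. Initially $P=\{x\}$ and $j(x)=n$. To \emph{split} a member $p$ of level $j\geq1$, we add a candidate $p'\in N^+(p)\setminus P$ and give both $p$ and $p'$ level $j-1$. The identity $\sum_{p\in P}2^{j(p)}=2^n$ is preserved, and so is the following property:
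\begin{itemize}
\item[$(*)$] if $V$ is partitioned into sets $V_p$, for $p\in P$, such that $p\in V_p$, $|V_p|=2^{j(p)}$ and $p$ can win in $G[V_p]$, then $x$ can win in $G$.
\end{itemize}
Indeed, two brackets of equal length won by $p$ and by $p'$ concatenate to a bracket won by $p$. To \emph{exhaust} a member means to split it until its level is zero. This adds as many new members as its level.

First split $p_0,\ldots,p_{\ell-1}$ in turn, adding $p_1,\ldots,p_\ell$. Then $j(r)=n-\ell$, and $r$ will never be split. If $x\in Z$, exhaust $x$ using the $n-1$ members of $Y\setminus\{p_1\}$. At this point $|P|\leq n+7\leq2n$, all levels are at most $n-1$, and $P\cap D=\emptyset$. Moreover, every member of $P\setminus\{r\}$ of positive level lies outside $Z$.

Two further stages follow. In the first, exhaust all current members of $P\setminus\{r\}$, using candidates who beat at least $K$ members of $A$. In the second, exhaust all members added in the first, using members of $A$. Each stage multiplies $|P|$ by at most $n$. Hence $|P|\leq2n^3$ and $|P\cup D|\leq6n^3<K$ throughout. By (ii), every new member can therefore be chosen outside $P\cup D$.

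In the end $|P|\leq t$ and $P\cap D=\emptyset$, and every member of $P\setminus\{r\}$ of positive level belongs to $A$.

\smallskip
\emph{Step 3: the partition.}
Let $U=(V\setminus P)\cup\{r\}$. All members of $U$ are vertices of $G'$, and
\begin{equation}\label{count}
|U|=2^{n-\ell}+\sum_{p\in P\setminus\{r\}}\bigl(2^{j(p)}-1\bigr).
\end{equation}
Let $J=U\cap N^-(r)$. By (ii), $|A|\geq K>n+1$, so $G'$ contains a member of $A$. By (i), this member is beaten by fewer than $|B|$ candidates. Since $r$ has maximum score in $G'$, it follows that $|J|<|B|$. By the choice of $D$, for each $y\in J$ there is $y^*\in U$ with $r\to y^*\to y$. The set
\[
\{r\}\cup J\cup\{y^*:y\in J\}\cup(B\cap U)
\]
has at most $3|B|\leq2^{n-7}\leq2^{n-\ell}$ elements. Enlarge it to a set $V_r\subseteq U$ of size $2^{n-\ell}$. In $G[V_r]$, the candidate $r$ is a king with score $|V_r|-1-|J|\geq|V_r|-|B|\geq|V_r|/2$. By Lemma~\ref{king}, it can win there.

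By~\eqref{count}, we can distribute $U\setminus V_r$ so that each $p\in P\setminus\{r\}$ receives $2^{j(p)}-1$ candidates. Together with $p$, they form $V_p$. These candidates lie outside $B$, and only members of $A$ receive any. By (i), $p$ beats all other members of $V_p$. Property $(*)$ now shows that $x$ can win.
\end{proof}

\subsection{Almost all profiles}

Following~\cite{Sau}, we represent the candidates by $m$ independent uniform points of $[0,1]^v$. Voter $i$ ranks them by decreasing $i$-th coordinate. Thus a point beats another if it is larger in at least $h$ coordinates. The set of points beaten by $y$ has volume
\[
\mu(y)=\sum_{I\subseteq[v],\,|I|\geq h}\ \prod_{i\in I}y_i\prod_{i\notin I}(1-y_i).
\]
This set is the union of the boxes $\{z:z_i<y_i\text{ for all }i\in I\}$ with $|I|=h$. Hence, much as in~\cite[Lemma~4]{Sau},
\begin{equation}\label{sandwich}
\binom vh^{-1}\sigma(y)\leq\max_{|I|=h}\prod_{i\in I}y_i\leq\mu(y)\leq\sigma(y).
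\end{equation}
The reflection $\rho y=(1-y_1,\ldots,1-y_v)$ reverses all arrows, and $\mu(\rho y)=1-\mu(y)$.

Let $\Phi(t)=\operatorname{vol}\{y\in[0,1]^v:\mu(y)<t\}$. For $1\leq j\leq M$, let $g(M,j)$ be the probability that a given candidate beats fewer than $j$ of $M$ other given candidates.

\begin{lemma}\label{tails}
There is a constant $L$, depending only on $v$, such that:
\begin{itemize}
\item[(a)] $\Phi(t)\leq Lt^{1+\theta}$ for all $t>0$, and $\Phi(t)\sim\kappa_vt^{1+\theta}$ as $t\to0$;
\item[(b)] $g(M,j)\leq2L(j/M)^{1+\theta}$, and $g(m-1,n)\sim\kappa_v(n/m)^{1+\theta}$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Substituting $y=t^{1/h}z$ gives
\[
t^{-(1+\theta)}\Phi(t)=\operatorname{vol}\{z\in[0,t^{-1/h}]^v:\ t^{-1}\mu(t^{1/h}z)<1\}.
\]
By~\eqref{sandwich}, this set lies in $\{z\in[0,\infty)^v:\sigma(z)\leq\binom vh\}$. By homogeneity, the latter set has finite volume, which we take as $L$. The homogeneous part of lowest degree of $\mu$ is $\sigma$, so $t^{-1}\mu(t^{1/h}z)\to\sigma(z)$ as $t\to0$. Since $\{\sigma=1\}$ is a null set, dominated convergence gives the limit $\kappa_v$.

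(b) Given the position $y$ of the candidate, its number of wins is binomial with parameters $M$ and $\mu(y)$. Let $T$ be the $j$-th smallest of $M$ independent uniform variables on $[0,1]$. The binomial variable is less than $j$ with probability $\mP(T>\mu(y))$. Therefore $g(M,j)=\mE\,\Phi(T)$. Moreover,
\[
\mE T=\frac{j}{M+1},\qquad \mE T^2=\frac{j(j+1)}{(M+1)(M+2)}\leq\frac{2j^2}{M^2}.
\]
Since $1+\theta<2$, part (a) and Jensen's inequality give the upper bound.

For $M=m-1$ and $j=n$, the variable $\xi=mT/n$ has mean $1$ and variance at most $1/n$. By (a), $(m/n)^{1+\theta}\Phi(T)$ tends to $\kappa_v$ in probability and is at most $L\xi^{1+\theta}$. These variables are uniformly integrable, because $\mE\xi^2\leq2$ and $1+\theta<2$. Hence their expectations tend to $\kappa_v$.
\end{proof}

\begin{lemma}\label{verify}
With probability $1-O(m^{-\theta-1/8})$, there are sets $A\subseteq B$ and $Z$, with $|Z|\leq1$, that satisfy conditions (i)--(iii) of Lemma~\ref{criterion}.
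\end{lemma}

\begin{proof}
We may assume that $n$ is large in terms of $v$. Put $\eta=2^{-10}/v$. Let $B$ be the set of candidates with at least one coordinate above $1-\eta$, and let $A$ be the set of those with at least $h$ such coordinates. Every member of $A$ beats every candidate outside $B$. The variable $|B|$ is binomial with mean at most $2^{-10}m$. By Hoeffding's inequality, (i) fails with probability exponentially small in $m$.

Call a point $y$ \emph{extreme} if $\min\{\mu(y),\mu(\rho y)\}<m^{-7/8}$, and let $Z$ be the set of extreme candidates. By independence, Lemma~\ref{tails}(a) and $\theta\geq\frac12$,
\[
\mP(|Z|\geq2)\leq\bigl(2m\,\Phi(m^{-7/8})\bigr)^2=O(m^{1/4-7\theta/4})=O(m^{-\theta-1/8}).
\]

From now on, a \emph{box} is a product of open subintervals of $[0,1]$. We claim that, outside an event of probability smaller than any fixed power of $1/m$,
\begin{equation}\label{boxes}
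\text{every box of volume at least }m^{-15/16}\text{ contains at least }K+7\text{ candidates.}
\end{equation}
All sides of such a box have length at least $m^{-15/16}$. Rounding its endpoints inwards to multiples of $m^{-2}$ therefore keeps at least half of its volume. There are at most $(m^2+1)^{2v}$ rounded boxes. By the Chernoff bound, each contains fewer than $m^{1/16}/4$ candidates with probability at most $\exp(-m^{1/16}/16)$. Since $m^{1/16}/4\geq7n^3+7$ for large $n$, the claim follows.

It remains to deduce (ii) and (iii) from~\eqref{boxes}. Let $y$ be any point that is not extreme. By~\eqref{sandwich}, there is a set $I$ of $h$ indices with $\prod_{i\in I}y_i\geq\binom vh^{-1}m^{-7/8}$. Fix $i_0\in I$, and define two boxes by their sides:
\[
\begin{array}{c|ccc}
 & i=i_0 & i\in I\setminus\{i_0\} & i\notin I\\ \hline
Q_1(y) & (y_{i_0}/2,\ y_{i_0}) & (0,\ y_i) & (1-\eta/2,\ 1)\\
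Q_2(y) & (0,\ y_{i_0}/2) & (1-\eta,\ 1-\eta/2) & (1-\eta,\ 1-\eta/2)
\end{array}
\]
Both have volume at least $\frac12(\eta/2)^{v-1}\prod_{i\in I}y_i$, which exceeds $m^{-15/16}$ for large $n$. The point $y$ beats every point of $Q_1(y)$, on the coordinates in $I$. Every point of $Q_1(y)$ beats every point of $Q_2(y)$, on $i_0$ and the $h-1$ coordinates outside $I$. All candidates in $Q_2(y)$ belong to $A$, because $v-1\geq h$. This proves (ii).

Let $Q_0=(\eta,1-\eta)^v$. Every point of $Q_2(y)$ beats every point of $Q_0$, and $\rho Q_0=Q_0$. If $y'$ is not extreme, then neither is $\rho y'$. Hence, in the sequence
\[
\{y\},\quad Q_1(y),\quad Q_2(y),\quad Q_0,\quad \rho Q_2(\rho y'),\quad \rho Q_1(\rho y'),\quad \{y'\},
\]
every point of each set beats every point of the next. Given $F$ with $|F|\leq K$, property~\eqref{boxes} lets us choose distinct candidates outside $F\cup\{y,y'\}$, one from each of the five boxes. This proves (iii).
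\end{proof}

\begin{theorem}\label{typical}
Fix an odd integer $v\geq3$, and put $\theta=(v-1)/(v+1)$. Choose a profile of size $v$ on $m=2^n$ candidates uniformly at random, and let $n\to\infty$.
\begin{itemize}
\item[(a)] With probability $1-O(m^{-\theta-1/8})$, either there is a Condorcet winner, or the candidates who can win are exactly those with score at least $n$.
\item[(b)] The probability that some candidate cannot win is $(\kappa_v+o(1))\,n^{1+\theta}\,2^{-\theta n}$. For $v=3$, this is $(2\pi/3+o(1))\,n^{3/2}\,2^{-n/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{criterion} and~\ref{verify}. For (b), let $\nu$ be the number of candidates with score less than $n$. By Lemma~\ref{tails}(b),
\[
\mE\nu=m\,g(m-1,n)\sim\kappa_v\,n^{1+\theta}m^{-\theta},
\]
which tends to zero. Given two candidates, split the others into two groups of size $m/2-1$ and assign one group to each. If both have score less than $n$, then each beats fewer than $n$ members of its own group. These two events concern disjoint sets of points, so they are independent. Thus
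\[
\mE[\nu(\nu-1)]\leq m^2g(m/2-1,n)^2=O\bigl((\mE\nu)^2\bigr).
\]
Since $\mE\nu-\frac12\mE[\nu(\nu-1)]\leq\mP(\nu\geq1)\leq\mE\nu$, we obtain $\mP(\nu\geq1)\sim\mE\nu$.

If $\nu\geq1$, some candidate cannot win. By reflection, a Condorcet winner exists with probability $m\,g(m-1,1)=O(m^{-\theta})$. By (a), the probability that $\nu=0$ and some candidate cannot win is therefore $O(m^{-\theta})=o(\mE\nu)$. This proves (b).
\end{proof}

\begin{rem}{\rm
Theorem~\ref{typical} is asymptotic, and the constants in its proof have not been optimized. For small $n\geq3$, the existence of a suitable three-voter profile comes from Theorem~\ref{three}.}
\end{rem}

\section{Conclusion}\label{conc}

For every $n\geq3$, three voters are necessary and sufficient for a profile to admit all $2^n$ candidates as knockout winners. One explicit profile also lets the organizer prescribe the quarter of the candidates that survives two rounds, or prescribe the winner under any assignment of up to $2^{n-2}$ seeds. Larger commissions cannot extend either range. For every fixed odd number of at least three voters, almost all profiles admit all candidates as winners as $n\to\infty$.

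Two questions remain open. First, our proof of Theorem~\ref{typical} needs $v$ to be fixed, and it would be interesting to have an estimate that is uniform in $v$. Second, we do not know the largest $k=k(n)$ for which a typical three-voter profile allows every set of $2^k$ candidates to be the last survivors.

\begin{thebibliography}{99}

\bibitem{Bach}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig.
\newblock $k$-majority digraphs and the hardness of voting with a constant number of voters.
\newblock {\em J. Comput. System Sci.}, 105, 2019. arXiv:1704.06304.

\bibitem{BL}
Z.~Berchenko and K.~Liu.
\newblock On the cardinality of the Smith set under impartial culture with many alternatives.
\newblock arXiv:2610.03814, 2026.

\bibitem{DD}
B.~De~Baets and E.~De~Santis.
\newblock Voting profiles admitting all candidates as knockout winners.
\newblock arXiv:2407.01382, 2024.

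\bibitem{KSV}
M.~P. Kim, W.~Suksompong, and V.~Vassilevska~Williams.
\newblock Who can win a single-elimination tournament?
\newblock {\em SIAM J. Discrete Math.}, 31, 2017. arXiv:1511.08416.

\bibitem{Konig}
D.~K\H{o}nig.
\newblock \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
\newblock {\em Math. Ann.}, 77:453--465, 1916.

\bibitem{Landau}
H.~G. Landau.
\newblock On dominance relations and the structure of animal societies III: The condition for a score structure.
\newblock {\em Bull. Math. Biophys.}, 15:143--148, 1953.

\bibitem{MSkings}
P.~Manurangsi and W.~Suksompong.
\newblock Generalized kings and single-elimination winners in random tournaments.
\newblock arXiv:2105.00193, 2021.

\bibitem{MSseeds}
P.~Manurangsi and W.~Suksompong.
\newblock Fixing knockout tournaments with seeds.
\newblock arXiv:2204.11171, 2022.

\bibitem{May}
R.~M. May.
\newblock Some mathematical remarks on the paradox of voting.
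\newblock {\em Behavioral Science}, 16:143--151, 1971.

\bibitem{McG}
D.~C. McGarvey.
\newblock A theorem on the construction of voting paradoxes.
\newblock {\em Econometrica}, 21:608--610, 1953.

\bibitem{Sau}
L.~Sauermann.
\newblock On the probability of a Condorcet winner among a large number of alternatives.
\newblock arXiv:2203.13713, 2022.

\bibitem{W}
V.~Vassilevska~Williams.
\newblock Fixing a tournament.
\newblock In {\em Proceedings of AAAI}, 2010.

\bibitem{VAS}
T.~Vu, A.~Altman, and Y.~Shoham.
\newblock On the complexity of schedule control problems for knockout tournaments.
\newblock In {\em Proceedings of AAMAS}, 2009.

\end{thebibliography}

\end{document}
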